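# TIGHT BOUNDS ON LIKELIHOOD ESTIMATION OF GIBBS RANDOM FIELD IMAGES FROM TEMPERED SAMPLES, UNDER A CRYPTOGRAPHIC ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study all polynomial-time algorithms that estimate the partition function $Z$ of a Gibbs random field image, given its interactions and exact sample images at temperatures of their own choice. The fields are binary and of second order, with $n$ sites and non-homogeneous interactions bounded by a large absolute constant. Our lower bounds assume the symmetric external Diffie–Hellman (SXDH) assumption of cryptography. We show that $\Theta(n/\varepsilon^2)$ samples are necessary and sufficient to estimate $\ln Z$ within $\varepsilon$, for $n^{-O(1)}\le\varepsilon\le1$. We also show that $\Theta(\sqrt{n/\ln n})$ distinct temperatures are necessary and sufficient, with a lower-bound constant that depends on the polynomial bounding the number of samples. With one temperature, even an error of $n^{1-\eta}$ is unattainable, for every $\eta>0$. The bounds carry over to the worst-case likelihood of a partially observed image in one fixed homogeneous model.

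## 1. Introduction

The likelihood of a Gibbs random field (GRF) image involves a partition function, which is usually estimated by simulation. Potamianos and Goutsias [1] divided the available estimators into two classes. *Algorithms [A]* sample from one distribution, and those examined in [1] need exponentially many samples in the number $n$ of sites. *Algorithms [B]* sample from many Gibbs measures, and the best bound obtained there is $O(n^4)$ samples. Two questions lie behind this classification. Must every algorithm of the first kind fail? How efficient can an algorithm of the second kind be?

Upper bounds have since improved. Štefankovič, Vempala and Vigoda [2] use about $\sqrt n$ temperatures and $n/\varepsilon^2$ samples, up to logarithmic factors, which were reduced in [3], [4]. Lower bounds of order $n/\varepsilon^2$ are known when the energy function is *hidden* and each sample is reported *only through its energy* [4], [5]. There are also sharp results for importance sampling [6].

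These lower bounds do not answer the two questions. In [1], as in practice, the interactions are known and the whole image is seen. An algorithm may exploit local statistics, fit an approximating field, or learn a proposal distribution. No lower bound based on information alone is then possible. Indeed, if P = NP, no samples are needed [7].

We answer both questions, for samples taken at arbitrary temperatures, under a standard cryptographic assumption. The idea is to build a GRF that measures its own temperature and multiplies its Gibbs weight by a secret function of the reading. The interactions and the sample images can be shown in full without revealing more about that function than the reading does. The main difficulty is to control the samples at *every* temperature, including those at which the computation inside the field breaks down.

Two tools are borrowed: the proof system of Groth and Sahai [8], and recursive fault-tolerant computation [9]–[11]. The closest computational hardness result that we know is due to Risteski and Vuong [12]. It concerns a different task, learning to generate samples of an Ising model.

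Section 2 defines the problem. Section 3 constructs sets whose size is hidden from anyone who samples them, and Section 4 embeds reliable computation in a GRF. These are combined in Section 5. Section 6 contains the lower bounds, Section 7 gives matching algorithms, and Section 8 concludes.

## 2. Partition Function, Likelihood, and Sampling Model

Let $\Lambda=\{1,\dots,N\}^2$ and $n=N^2$. An image is $\mathbf h\in\{0,1\}^\Lambda$, extended by zeros. Its energy is

$$U(\mathbf h)=\sum_{(i,j)\in\Lambda}u_{ij}(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}),\tag{1}$$

where $u_{ij}:\{0,1\}^4\to\{0,1,\dots,J\}$. The absolute constant $J$ is fixed in Section 5. At inverse temperature $\beta=1/T$, the local transfer function (LTF) is $e^{-\beta u_{ij}}$, and

$$\pi_\beta(\mathbf h)=\frac{e^{-\beta U(\mathbf h)}}{Z(\beta)},\qquad Z(\beta)=\sum_{\mathbf h}e^{-\beta U(\mathbf h)}.$$

An *efficient algorithm* is a classical randomized algorithm, possibly non-uniform, that runs in time polynomial in $n$. It receives all the tables $u_{ij}$. It may adaptively name rational numbers $\beta\ge0$, and receives an independent exact sample of $\pi_\beta$ each time. It has *accuracy* $\varepsilon$ at size $n$ if, for every energy (1),

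$$\Pr\big[\,|\text{output}-\ln Z(1)|\le\varepsilon\,\big]\ge 3/4.\tag{2}$$

This is condition (8) of [1] with confidence $3/4$, except that we also allow $\varepsilon\ge1$. Samples that the algorithm generates itself, for instance from Markov meshes, are not counted.

A fully observed image $\mathbf h_o$ has log-likelihood $-U(\mathbf h_o)-\ln Z(1)$, so estimating it is the same problem.

The problem also arises from one fixed *homogeneous* model of partial observation. Let the hidden pixels be independent fair bits. Let the observation alphabet $E'$ consist of all tables $u$ and one extra symbol. At each site, output $u$ with probability $e^{-u(\cdot)}/|E'|$, evaluated on the local $2\times2$ square, and otherwise output the extra symbol. The observation $(u_{ij})$ then has posterior $\pi_1$ and likelihood $(2|E'|)^{-n}Z(1)$.

A quantity is *negligible* if it is eventually smaller than every inverse power of the size parameter. All size parameters below are polynomially related.

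**Assumption (SXDH; see [8]).** A polynomial-time generator, given $1^\lambda$, outputs groups $G_1,G_2,G_T$ of prime order $p\ge2^\lambda$, generators $g_1,g_2$ of the first two, and a non-degenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique, efficiently recognizable encodings, and the group operations and the bilinear map are efficient. For $i=1,2$, given these data, no polynomial-size circuit distinguishes $(g_i^a,g_i^b,g_i^{ab})$ from $(g_i^a,g_i^b,g_i^c)$ with non-negligible advantage, where $a,b,c$ are uniform in $\mathbb Z_p$.

## 3. Sets of Hidden Size

Let $F(s,w)$ be a positive integer computed by a Boolean circuit of size at most $\lambda$. The string $s$ will be secret and the integer $w$ public. We construct a recognizable set whose size is proportional to $F(s,w)$. Its elements are Groth–Sahai proofs [8]. What we need, beyond their usual properties, is that they can be counted exactly and sampled uniformly.

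Take a NAND circuit with inputs $(s,w,z)$ that accepts exactly when $1\le z\le F(s,w)$. Give each wire $i$ two unknowns $a_i,b_i\in\mathbb Z_p$, and add a wire $0$ with $a_0=b_0=1$. Impose the equations

- $a_ib_0=a_0b_i$ and $a_ib_0=a_ib_i$, for every wire $i$;
- $a_ib_0+a_jb_l=a_0b_0$, when $i$ is the NAND of $j$ and $l$;
- $a_ib_0=a_0b_0$, for the output wire.

Once the wires of $s$ and $w$ are assigned, there are exactly $F(s,w)$ solutions. Each equation has the form $\sum\gamma_{ij}a_ib_j=0$.

Write $[y]_i=g_i^y$, componentwise. For a *mode* $\mu\in\{0,1\}$, draw $e_1,\dots,e_4$ uniformly from $\mathbb Z_p$, and put

$$\mathbf u'=(1,e_1),\quad \mathbf u=e_2\mathbf u'+(0,\mu),\quad \mathbf v'=(1,e_3),\quad \mathbf v=e_4\mathbf v'+(0,\mu).$$

Wire $i$ is represented by $([\xi_i]_1,[\zeta_i]_2)$, where

$$\xi_i=a_i\mathbf u+r_i\mathbf u',\qquad \zeta_i=b_i\mathbf v+r_i'\mathbf v'.\tag{3}$$

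The *key* consists of the groups, $[\mathbf u]_1,[\mathbf u']_1,[\mathbf v]_2,[\mathbf v']_2$, and representations of the wires of $s$ with uniform $r_i,r_i'$. The *private data* are $s$ and these $r_i,r_i'$. For wire $0$ and the wires of $w$ we take $r_i=r_i'=0$.

A string $x\in\{0,1\}^\ell$ is *accepted for* $w$ if it lists representations of the remaining wires, then $\lambda$ zeros, and then, for each equation, a pair $([\theta]_1,[\phi]_2)\in G_1^2\times G_2^2$ satisfying

$$\sum\gamma_{ij}\,\xi_i\otimes\zeta_j=\theta\otimes\mathbf v'+\mathbf u'\otimes\phi.\tag{4}$$

Acceptance can be tested from the key in polynomial time, using the bilinear map.

The *prover* knows the key and the private data. Given $w$, it draws $z$ uniformly from $\{1,\dots,F(s,w)\}$ and evaluates the wires. It forms (3) with fresh uniform $r_i,r_i'$ on the remaining wires. For each equation it draws a uniform $\tau\in\mathbb Z_p$ and sets

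$$\theta=\sum\gamma_{ij}a_ir_j'\,\mathbf u+\tau\mathbf u',\qquad \phi=\sum\gamma_{ij}r_i\,\zeta_j-\tau\mathbf v'.$$

Expanding the left side of (4) shows that (4) holds in either mode. The prover uses only group operations and never needs $e_1,\dots,e_4$.

**Lemma 1.**

1. *In mode 1, exactly $F(s,w)p^\kappa\le2^{\ell-\lambda}$ strings are accepted for $w$, where $\kappa$ depends only on the circuit. The prover's output is uniform among them.*
2. *In mode 0, the law of the key does not depend on $s$. Given the key and the private data, the law of the prover's output depends only on the key and $w$.*
3. *Under SXDH, the key and the private data together are computationally indistinguishable in the two modes.*

*Proof.* The linear map $(\theta,\phi)\mapsto\theta\otimes\mathbf v'+\mathbf u'\otimes\phi$ has kernel spanned by $(\mathbf u',-\mathbf v')$. So (4) has either no solution or $p$ solutions, and the prover chooses uniformly among them.

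In mode 1, $(\mathbf u,\mathbf u')$ and $(\mathbf v,\mathbf v')$ are bases. Thus (3) is a bijection, and (4) is solvable exactly when the coefficient $\sum\gamma_{ij}a_ib_j$ of $\mathbf u\otimes\mathbf v$ vanishes. This gives part 1, with $\kappa$ equal to the number of equations plus twice the number of remaining wires.

In mode 0, each randomized pair $(\xi_i,\zeta_i)$ is uniform on $\mathbb Z_p\mathbf u'\times\mathbb Z_p\mathbf v'$, whatever $a_i,b_i$ are. This gives part 2.

Finally, both $[(e_1,e_2,e_1e_2)]_1$ and $[(e_1,e_2,e_1e_2+1)]_1$ are indistinguishable from a uniform triple, and likewise in $G_2$. The key and the private data are efficiently generated from these triples. This gives part 3. ∎

## 4. Reliable Computation in a GRF

### A. Directed fields and cells

Give each site $y$ a *strength* $J_y\ge0$ and a Boolean *rule* $g_y$. The rule depends on at most two *parents*, which lie with $y$ in one $2\times2$ square. We require the parent relation to be acyclic, and put

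$$U_0(\mathbf h)=\sum_y J_y\,\mathbf 1[h_y\ne g_y(\mathbf h)].$$

The *faults* $\omega_y=h_y\oplus g_y(\mathbf h)$ determine $\mathbf h$ bijectively. Hence, under the Gibbs measure $P_\beta$ of $U_0$, they are independent, and

$$P_\beta[\omega_y=1]=\frac1{1+e^{\beta J_y}},\qquad Z_0(\beta)=\prod_y(1+e^{-\beta J_y}).\tag{5}$$

A *cell* is a square that reads bits $a,b$ on two adjacent sides and outputs Boolean functions $f(a,b),g(a,b)$ on the other two. It may be rotated or reflected, and an unused input is replaced by $0$. Wires, turns, fan-outs, crossings and gates are all cells.

A cell is realized on the patch $\{0,1,2\}^2$ as follows. Sites $(0,1)$ and $(1,0)$ copy $a$ and $b$ from the adjacent patches, and $(1,1)$ computes $a\oplus b$. Site $(2,1)$ computes $f$ from $(1,1)$ and $(1,0)$. Site $(1,2)$ computes $g$ from $(1,1)$ and $(0,1)$. The other rules are constant. We call this patch a *level-0 gadget*.

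A Boolean circuit of size $S$ can be drawn efficiently as an acyclic array of $O(S)\times O(S)$ cells. Place the gates in order along a diagonal, run each output east along its own row, and feed each gate from the south through two columns.

### B. Gadgets of higher level

For each type of cell we fix a *template*, an array that carries every input and output in nine copies. It has five stages, drawn in disjoint regions:

- Stages 1 and 2 are voting stages on the inputs.
- Stage 3 applies $(f,g)$ copy by copy.
- Stages 4 and 5 are voting stages on the outputs.

A *voting stage* sends the nine copies of a bit to nine separate majority circuits, each ending in a wire cell.

There are finitely many types, so all templates fit in a $B\times B$ array for one constant $B$. We route their inputs and outputs to the same nine symmetrically placed positions on each side. A *level-$j$ gadget* is the template with each cell replaced by its level-$(j-1)$ gadget. Its side is $3B^j$.

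The inputs and outputs of such a gadget are *level-$j$ words* of $9^j$ bits. The *value* of a word is its recursive majority. Every level-0 word is *valid*. A level-$j$ word is valid if at least seven of its nine subwords are valid and have the same value. A level-0 gadget is *good* if it has no fault. A level-$j$ gadget is good if at most one of its subgadgets is not good.

**Lemma 2.** *Fix the faults in a gadget.*

1. *If it is good, its outputs are valid and have values $f(a,b),g(a,b)$, for some bits $a,b$ that agree with the values of whichever inputs are valid.*
2. *If it is good and its inputs are valid, its entire output words depend on the inputs only through their values.*
3. *Suppose that its inputs are valid, and fix one bit of an output word. Consider the nested gadgets, of every positive level, that produce this bit. If all their subgadgets are good, the bit equals the correct output value. (At level 0, assume that the gadget is good.)*

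*Proof.* We use induction on the level; level 0 is clear. Each subword is read by at most one cell. By part 1 for the subgadgets, the template therefore acts as a Boolean circuit. In this circuit, invalid input subwords are replaced by arbitrary bits, and at most two wires, the outputs of the bad cell, are overwritten.

A voting stage without the bad cell has unanimous outputs. Consider a voting stage that contains it, with at least seven incoming copies equal to $a$. Every majority circuit without an overwritten wire sees at least five copies of $a$, and outputs $a$.

Thus, if the bad cell is absent or in stage 1, the copies are unanimous from the end of stage 2 onward, and they agree with the valid inputs. If it lies in a later stage, the copies are unanimous before that stage, and at most two copy positions are wrong after it. Stage 3 creates no further wrong positions, and the next voting stage, if there is one, removes them. This proves part 1.

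For part 2, at least one of stages 4 and 5 contains no bad cell. The final wire cells of that stage receive valid words with the correct values. By induction, their output words are determined by these values and the faults. Everything after that stage is then determined as well.

For part 3, if all subgadgets are good, the last wire cell on the way to the chosen bit has a valid and correct input. Apply the induction hypothesis to that cell. ∎

Let $\vartheta>0$ be a small absolute constant, chosen below. Call a strength $J'$ *reliable* at $\beta$ if $9B^4e^{-\beta J'}\le\vartheta$. For a level-$j$ gadget whose sites have reliable strength, let $p_j$ be the probability that it is not good. Then $p_0\le\vartheta/B^4$ and $p_{j+1}\le B^4p_j^2$, so

$$p_j\le\vartheta^{2^j}.\tag{6}$$

We require $B^2\sum_{j\ge0}\vartheta^{2^j}\le1/200$. The condition on the faults in Lemma 2(3) then fails with probability at most $1/200$.

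### C. Coins and counters

A *lift to level $j$* is a $B\times B$ array of level-$(j-1)$ gadgets that fans one word out into nine. If all these gadgets are good, the output is a valid level-$j$ word. It has the value of the input whenever the input is valid.

A *level-$d$ coin* is a site of strength $0$ followed by lifts to levels $1,\dots,d$. With reliable lifts, its value is $1$ with probability within $1/200$ of $1/2$.

We next build a thermometer whose area is proportional to the number of bits it reads. Put $A=2B$. A *level-0 counter* is a patch whose output site has rule $0$ and strength $1$. It outputs $1$ with probability

$$\rho(\beta)=1/(1+e^\beta).$$

A *level-$j$ counter* contains an $A\times A$ grid of level-$(j-1)$ counters, its children. Their outputs run through corridors to an adder, all made of level-$(j-1)$ gadgets. The adder caps each input at $A^{2(j-1)}$ and sums the results. The $O(j)$ bits of the sum are lifted to level $j$. The *reading* of the counter is the integer given by the values of its output words, capped at $A^{2j}$.

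The corridors, adder and lifts need width $O(jB^j)$. The side $S_j$ can therefore be taken to be a multiple of $3B^j$ with $S_j\le AS_{j-1}+O(jB^j)$. Dividing by $A^j$ and summing gives $S_j=O(A^j)$.

**Lemma 3.** *Let $\vartheta$ be small enough. Let $W$ be the reading of a level-$d$ counter whose gadgets have reliable strength, and put $m=A^{2d}$. Then*

$$|\mathbf EW-m\rho(\beta)|\le m/100,\qquad \mathbf{Var}\,W\le m.\tag{7}$$

*For large $m$ and $1\le t\le\ln^2m$, uniformly in $\beta$,*

$$\Pr\big[|W-\mathbf EW|>3\sqrt{mt}\,\big]\le2(d+1)e^{-t}+\text{negligible}.\tag{8}$$

*Proof.* For a subcounter of level $j\ge1$, let $\delta$ be its reading minus the sum of its children's readings. Then $|\delta|\le A^{2j}$. Moreover, $\delta=0$ if its own gadgets and those in its children's lifts are good. By (6),

$$\Pr[\delta\ne0]\le \chi_j:=CA^{2j}\vartheta^{2^{j-2}},$$

with $C$ absolute. Choose $\vartheta$ so that $\sum_{j\ge1}A^j\sqrt{\chi_j}\le1/100$.

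Write $W=W_0+\dots+W_d$, where $W_0$ is the sum of the $m$ level-0 outputs and $W_j$ is the sum of the $\delta$'s at level $j$. The $mA^{-2j}$ terms of $W_j$ are independent. For $j\ge1$ this gives $|\mathbf EW_j|\le m\chi_j$ and $\mathbf{Var}\,W_j\le mA^{2j}\chi_j$. Also $\mathbf{Var}\,W_0\le m/4$. Summing the means and the standard deviations proves (7).

For $j\le d/4$, Bernstein's inequality gives

$$|W_j-\mathbf EW_j|\le\sqrt{2t\,\mathbf{Var}\,W_j}+2A^{2j}t$$

except with probability $2e^{-t}$. These bounds sum to at most $\sqrt{2mt}+4m^{1/4}t$. For $j>d/4$, both $\mathbf EW_j$ and $\Pr[W_j\neq0]$ are negligible. This proves (8). ∎

## 5. A GRF with a Hidden Partition Function

### A. Construction

Choose an integer $J_0\ge1$ that is reliable for $\beta\ge1/4$. Put $\beta_0=1/(5J_0)$, and choose an integer $J_1\ge J_0$ that is reliable for $\beta\ge\beta_0$. We call gadgets of strength $J_0$ *weak* and those of strength $J_1$ *strong*. Set $J=4(J_1+1)$.

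Let $m=A^{2d}$. A *profile* is a positive integer function $F(s,w)\le m^{O(1)}$, defined for $0\le w\le m$ and computed by a circuit of size $(\ln m)^{O(1)}$, such that

$$F(s,w)=F_0\ \text{ for } w\ge0.4m,\qquad F(s,w)=F_1(s)\ \text{ for } w\le0.3m.\tag{9}$$

Here $F_0$ does not depend on $s$.

Put $\lambda=\lfloor m^\gamma\rfloor$ for a small constant $\gamma>0$, and generate a key as in Section 3. A *unit* consists of the following parts.

1. A strong level-$d$ counter, with reading $W$.
2. $\ell$ groups of $\lambda$ strong level-$d$ coins. The parities of the values in the groups form a string $X\in\{0,1\}^\ell$.
3. An array of strong level-$d$ gadgets that computes the bit $O=\mathbf 1[X\text{ is accepted for }W]$ and fans it out to $\nu=4(\ell+\lambda)$ *taps*.
4. In each tap, a strong level-$d$ wire gadget followed by a weak, straight level-$d$ wire gadget, called the *valve*. One fixed output bit of the valve is its *readout*.

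Parts 2–4 occupy $\lambda^{O(1)}$ level-$d$ cells. Since $2^d$ is a fixed power of $m$, we can choose $\gamma$ so that these parts fit in a square of $2^{d/2}$ cells a side, and $\ell+\nu\le2^{d/2}$. A unit then fits in a square of side $C_0\sqrt m$, with $C_0$ absolute.

Place $q\ge1$ identical units in $\Lambda$, where $q\le\lfloor N/(C_0\sqrt m)\rfloor^2$ and $n\le m^{O(1)}$. Give the other sites strength $0$. Let $V$ be the number of readouts equal to $0$, and define

$$U=U_0+V.\tag{10}$$

This energy has the form (1), since each $2\times2$ square receives the terms of at most four sites. Moreover,

$$\pi_\beta\propto P_\beta\,e^{-\beta V},\qquad Z(\beta)=Z_0(\beta)\,\mathbf E_{P_\beta}[e^{-\beta V}].$$

The term $V$ rewards acceptance. The valves prevent this reward from acting on the rest of the field until the strong gadgets are reliable.

### B. Simulation at every temperature

Let $Q_\beta$ be the law of $W$ under $P_\beta$, and put $Q_{\beta,s}(w)\propto F(s,w)Q_\beta(w)$. Feed one tap the word whose bits all equal $o$, let $b(o)$ be its readout, and define

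$$t_o(\beta)=\mathbf E_{P_\beta}\big[e^{-\beta(1-b(o))}\big].$$

**Lemma 4.** *In mode 1,*

$$\ln Z(1)=L+q\ln F_1(s)+\text{negligible},\tag{11}$$

*where $L=\ln Z_0(1)+q\,[\nu\ln t_1(1)+\kappa\ln p-\ell\ln2]$.*

*There is also an efficient simulator which, given the key, the private data and any $\beta\ge0$, samples $\pi_\beta$ within any prescribed inverse-polynomial total variation distance. It uses the private data only to call the prover and, when $\beta\ge1/4$, to draw one value from $Q_{\beta,s}$ for each unit.*

*Proof.* The units are independent and $q\le m^{O(1)}$, so it suffices to treat one.

*Case 1: $\beta\le\beta_0$.* Under $P_\beta$, a valve site can be generated by obeying its rule with probability $\tanh(\beta J_0/2)\le1/10$, and tossing a fair coin otherwise. The readout can depend on the input of the valve only if a backward path of obeying sites crosses the valve. Each site has at most two parents, so this has probability at most $5^{-B^d}$.

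The conditional mean of $e^{-\beta(1-\text{readout})}$, given the input of the valve, is therefore constant up to negligible relative error. The simulator samples all sites outside the valves from $P_\beta$. It then samples each valve, given its input, by rejection, with acceptance probability at least $e^{-\beta}$.

*Preparation for $\beta>\beta_0$.* Let $\mathcal G$ be the event that all strong level-$d$ gadgets, and all gadgets in the lifts to level $d$, are good. By (6),

$$P_\beta[\mathcal G^c]\le O(m)\,\vartheta^{2^{d-1}}.\tag{12}$$

On $\mathcal G$, Lemma 2(1) shows that every tap receives a valid word of value $O$. By Lemma 2(2), its readout is exactly $b(O)$, evaluated with that tap's own faults. Let $V^*$ be the number of taps with $b(O)=0$. Then $V=V^*$ on $\mathcal G$.

The bits of $X$ are independent, with biases at most $2^{-\lambda}$. Every string thus has probability $2^{-\ell}$, up to negligible relative error. In particular, $P_\beta[O=1]\ge2^{-\ell-1}$.

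For $\beta<1/4$ we have $t_0,t_1\ge e^{-1/4}$. For $\beta\ge1/4$, Lemma 2 and (6) give $\Pr[b(o)\ne o]\le1/100$, so

$$t_1\ge0.99,\qquad t_0\le0.01+e^{-1/4},\qquad t_0/t_1\le0.8.\tag{13}$$

In both ranges, $\mathbf E[e^{-\beta V^*}]\ge2^{-\ell-\nu-1}$. Since $\ell+\nu\le2^{d/2}$, the bound (12) is negligible in comparison. Both $e^{-\beta V}$ and $e^{-\beta V^*}$ are at most $1$. We may therefore replace $V$ by $V^*$, with negligible error in $\pi_\beta$ and in $\ln Z(\beta)$.

After this replacement, the faults of different taps are independent given $O$. By Lemma 1(1), the branches $O=0$ and $O=1$ contribute

$$t_0^\nu\qquad\text{and}\qquad t_1^\nu\,2^{-\ell}p^\kappa\,\mathbf E_{Q_\beta}[F(s,W)]\tag{14}$$

to $\mathbf E[e^{-\beta V^*}]$, up to negligible relative errors. Up to negligible total variation distance, the branches are as follows.

- In branch 0, the counter and the coins have their law under $P_\beta$.
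- In branch 1, the law of the counter is weighted by $F(s,W)$. Given $W$, the string $X$ is uniform among the accepted strings, so the prover supplies it. Each group of coins is then sampled by rejection until it has the required parity.

In branch $o$, each tap is sampled by rejection with weight $e^{-\beta(1-b(o))}$. All remaining faults are drawn from (5). It remains to choose the branch and to sample the counter in branch 1.

*Case 2: $\beta_0<\beta<1/4$.* Here $\rho(\beta)>0.43$, so $W\ge0.4m$ except with negligible probability, by Lemma 3. By (9), we may replace the weight $F(s,W)$ by $F_0$. The counter then has its law under $P_\beta$ in both branches. The simulator estimates $t_0,t_1\in[e^{-1/4},1]$ to inverse-polynomial accuracy by simulating a tap, and chooses the branch according to (14).

*Case 3: $\beta\ge1/4$.* By (13), the ratio of the first weight in (14) to the second is at most $2^\ell(0.8)^{4(\ell+\lambda)}\le2^{-\lambda}$. The simulator always takes branch 1. It samples the counter by rejection with weight $F(s,W)$, which is efficient because $1\le F\le m^{O(1)}$. This is equivalent to drawing $W$ from $Q_{\beta,s}$ and then drawing the counter from $P_\beta$ given $W$.

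Finally, $\rho(1)<0.27$. So at $\beta=1$ we have $W\le0.3m$ except with negligible probability, and (11) follows from (9) and (14). ∎

### C. Reduction to a game

In the *counter game*, a computationally unlimited player knows $F$ but not $s$. It may name values $\beta\ge1/4$, and each time it receives $q$ independent draws from $Q_{\beta,s}$.

**Theorem 1.** *Assume SXDH. Consider an infinite sequence of sizes $n$, with $m$, $q$ and $F$ as above, and $\varepsilon\ge n^{-O(1)}$. Suppose that an efficient algorithm has accuracy $\varepsilon$ at these sizes, using at most $K$ samples at no more than $k$ temperatures. Then, for all large sizes in the sequence, some player makes at most $K$ queries at no more than $k$ values of $\beta$ and, for every $s$, estimates $q\ln F_1(s)$ within $2\varepsilon$ with probability at least $0.7$.*

*Proof.* Stop the algorithm if it exceeds any of its bounds. Run it on (10) with a mode-1 key, and consider the event

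$$|\text{output}-L-q\ln F_1(s)|\le2\varepsilon.$$

By (2) and (11), this event has probability at least $3/4$. Replacing the true samples by those of the simulator changes this probability by $o(1)$.

The whole experiment is now efficient, given the key and the private data. This includes testing the event: $Z_0(1)$ is explicit, and a sufficiently precise value of $t_1(1)$ can be built into the circuit. By Lemma 1(3), passing to mode 0 changes the probability negligibly. The change is uniform in $s$, because $s$ can also be built in.

In mode 0, Lemma 1(2) shows that the key and the prover's answers can be generated without knowing $s$. By Lemma 4, the only remaining dependence on $s$ is through draws from $Q_{\beta,s}$. A player can therefore run the experiment and report the algorithm's output minus $L$. ∎

## 6. Lower Bounds for Algorithms [A] and [B]

### A. The number of samples

For the first bound, we hide a gentle slope in the profile.

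**Theorem 2.** *Assume SXDH. There is an absolute constant $c>0$ with the following property. If $n^{-O(1)}\le\varepsilon\le1$, then an efficient algorithm that uses at most $cn/\varepsilon^2$ samples fails to have accuracy $\varepsilon$ at every sufficiently large size $n$.*

*Proof.* Suppose that it has accuracy $\varepsilon$ at infinitely many sizes. Take $q=1$ and the largest $m=A^{2d}$ with $C_0\sqrt m\le N$. Then $m\ge n/(C_0A)^2$.

Put $\Delta=\lfloor0.09m\rfloor$ and $F_0=\lfloor\Delta/(60\varepsilon)\rfloor$, so that $F_0\ge m/(700\varepsilon)$ for large $m$. For $s\in\{0,1\}$, let

$$F(s,w)=F_0+s\min\{\Delta,\max\{0,\lfloor0.4m\rfloor-w\}\}.$$

This is a profile, and $\ln F_1(1)-\ln F_1(0)\ge\ln(1+60\varepsilon)>4\varepsilon$. The player of Theorem 1 therefore distinguishes $s=0$ from $s=1$ with advantage at least $0.4$.

On the other hand, $F(1,\cdot)$ is 1-Lipschitz and $Q_{\beta,0}=Q_\beta$. Relative entropy is bounded by the $\chi^2$ divergence, so (7) gives

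$$D(Q_{\beta,1}\|Q_{\beta,0})\le\frac{\mathbf{Var}_{Q_\beta}F(1,W)}{(\mathbf E_{Q_\beta}F(1,W))^2}\le\frac m{F_0^2}\le\frac{(700\varepsilon)^2}m .$$

Choose $c$ so that $cn\le10^{-8}m$. By the chain rule, the two transcripts have relative entropy at most $0.005$. By Pinsker's inequality, the advantage is at most $0.05$, a contradiction. ∎

The last step is the usual two-point argument, also used for energy-only samples in [5].

### B. The number of temperatures

For the second bound, we hide a step at a random position and use many units.

**Theorem 3.** *Assume SXDH. There is an absolute constant $c>0$ with the following property. Fix $\alpha\ge1$ and $\eta>0$, and let the integer $k$ satisfy*

$$n^\eta\le k\le c\sqrt{\frac n{\alpha\ln n}}.$$

*An efficient algorithm that uses at most $n^\alpha$ samples, at no more than $k$ adaptively chosen temperatures, fails to have accuracy $cn/(\alpha k^2)$ at every sufficiently large size $n$.*

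*Proof.* Suppose otherwise. Put $t=(\alpha+5)\ln n$, and take the smallest $m=A^{2d}\ge10^6k^2t$. Since $k\ge n^\eta$, we have $n\le m^{O(1)}$. For small $c$ we have $C_0\sqrt m\le N$, and we take

$$q=\lfloor N/(C_0\sqrt m)\rfloor^2\ge n/(4C_0^2m).$$

For $1\le s\le10k$, let $w_s=\lceil0.3m\rceil+s\lceil7\sqrt{mt}\,\rceil$. These thresholds lie between $0.3m$ and $0.4m$. Define $F(s,w)=n$ for $w<w_s$, and $F(s,w)=1$ otherwise. Put $F(0,w)=1$.

The quantity $q\ln F_1(s)$ is $0$ for $s=0$ and $q\ln n$ otherwise. For small $c$, we have $q\ln n>4cn/(\alpha k^2)$. The player of Theorem 1 therefore distinguishes $s=0$ from a uniform $s\in\{1,\dots,10k\}$ with advantage at least $0.4$.

Say that $\beta$ *sees* $s$ if $|w_s-\mathbf E_{Q_\beta}W|\le3\sqrt{mt}$. Each $\beta$ sees at most one $s$. If $\beta$ does not see $s$, then $F(s,\cdot)$ is constant within distance $3\sqrt{mt}$ of the mean. Since $1\le F\le n$, (8) bounds the total variation distance between $Q_{\beta,s}$ and $Q_\beta$ by $n^{-\alpha-3}$, for large $n$.

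Run the player with secret $0$, and draw $s$ independently. The at most $k$ values of $\beta$ that it names see $s$ with probability at most $1/10$. Until this happens, its at most $n^{\alpha+1}$ draws can be coupled with those for secret $s$, with total failure probability $o(1)$. The advantage is thus at most $1/10+o(1)$, a contradiction. ∎

Taking $k$ at the two ends of its range gives the following.

**Corollary.** *Assume SXDH. An efficient algorithm of accuracy $1$ that uses at most $n^\alpha$ samples needs $\Omega(\sqrt{n/(\alpha\ln n)})$ temperatures. An efficient algorithm that uses one temperature, or $n^{o(1)}$ temperatures, cannot have accuracy $n^{1-\eta}$ for any fixed $\eta>0$.*

The second statement covers any efficient processing of samples from $\pi_1$. This includes the harmonic mean estimator [A-2] of [1], and importance sampling from any efficiently constructed Markov mesh, even one fitted to those samples.

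## 7. Matching Algorithms and Comparisons

We now check that the orders in Theorem 2 and in the first statement of the Corollary are attained. The estimators are variants of thermodynamic integration (Algorithm [B-1] of [1]), adaptive schedules [2], and Huber's paired product [3]. They are included for completeness.

Put $E(\beta)=\mathbf E_{\pi_\beta}U\in[0,Jn]$. Then

$$E'(\beta)=-\mathbf{Var}_{\pi_\beta}U,\qquad \ln Z(1)=n\ln2-\int_0^1E(\beta)\,d\beta.\tag{15}$$

**Theorem 4.** *Let $n^{-O(1)}\le\varepsilon\le1$ and $n\ge3$. Without any assumption, accuracy $\varepsilon$ is attained by*

1. *an efficient algorithm that uses $\lceil8Jn/\varepsilon^2\rceil$ samples;*
2. *an efficient algorithm that uses at most $2+4\sqrt{Jn/\ln n}$ temperatures.*

*Proof.* For part 1, divide $[0,1]$ into $K=\lceil8Jn/\varepsilon^2\rceil$ equal intervals. Draw one image at a uniformly random $\beta$ in each, and average the energies. This is unbiased for the integral in (15). If $E$ drops by $\Delta_i$ on interval $i$, the variance is at most

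$$K^{-2}\sum_i\big(K\Delta_i+\Delta_i^2/4\big)\le\frac{Jn}K+\frac{(Jn)^2}{4K^2}<\frac{\varepsilon^2}7 .$$

Chebyshev's inequality gives (2), with room to round each $\beta$ to a rational.

For part 2, start with $[0,1]$. Estimate $E$ within $1/2$ at every endpoint encountered, which takes polynomially many samples and succeeds with high probability. Bisect $[x,y]$ whenever the estimate of

$$\Gamma(x,y)=(y-x)(E(x)-E(y))$$

exceeds $2\ln n$.

A bisected interval has $\Gamma>\ln n$. So at most $\min\{2^j,\,2^{-j}Jn/\ln n\}$ intervals are bisected at depth $j$. The sum over $j$ is at most $4\sqrt{Jn/\ln n}$, and the algorithm stops if this number is exceeded.

Each final interval has $\Gamma\le3\ln n$. On such an interval, use

$$\frac{Z(y)}{Z(x)}=\frac{\mathbf E_{\pi_x}[e^{-(y-x)U/2}]}{\mathbf E_{\pi_y}[e^{(y-x)U/2}]}.$$

For each of the two variables, the second moment divided by the squared mean equals

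$$\frac{Z(x)Z(y)}{Z((x+y)/2)^2}\le e^{\Gamma(x,y)/2}\le n^{3/2}.$$

Polynomially many samples at the existing endpoints therefore estimate the product of all the ratios to the required accuracy. ∎

We close this section with two comparisons.

First, accuracy $O(n/\ln n)$ requires no samples. Cut the lattice into strips of width about $\ln n$, discard the terms joining different strips, and use transfer matrices. By the Corollary, samples at one temperature cannot improve on this by any fixed power of $n$, in the worst case.

Second, the restriction to tempered samples is essential. The Generalized Algorithm [B-2] of [1] samples along curves joining the given LTF to other LTFs. For the fields used in Theorem 2, consider the curve of energies $U_0+xV$, $0\le x\le1$. Its initial partition function is given by (5), and $0\le V\le\nu$. The proof of Theorem 4(1) then needs only $O(\nu/\varepsilon^2)$ samples along this curve. By taking $\gamma$ small, we can make $\nu\le n^\eta$ for any fixed $\eta>0$. Under SXDH, the freedom to choose the curve, proposed in [1], thus saves a factor of order $n^{1-\eta}$ on these fields over every efficient algorithm that varies only the temperature.

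## 8. Conclusions

Under SXDH, the distinction between sampling at one temperature and sampling at many reflects the problem itself, and holds for all efficient estimators. For binary second-order GRFs with a sufficiently large fixed bound on the interactions, estimation from tempered samples requires order $n/\varepsilon^2$ samples and order $\sqrt{n/\ln n}$ temperatures. Each order is attained. Knowing the LTF and seeing entire images does not reduce either one.

The lower bounds concern worst-case non-homogeneous LTFs, or worst-case observations in a homogeneous hidden model. They do not cover fully observed homogeneous fields. We also leave open the exact dependence of the best accuracy on $k$ in Theorem 3, and whether an assumption weaker than SXDH suffices.
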